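# A Predictor Corrector Method with Finitely Many Factorizations for Strictly Complementary Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lin and Saigal analyzed a corrector step for semidefinite programming that reuses the matrix of the predictor. We ask how far one such factorization can carry a feasible method in a narrow neighborhood of the central path. With full corrector steps there is a speed limit. Consider any strictly complementary problem whose optimal matrices are both nonzero, and start at a small gap, outside a thin slab. The longest step method then converges only linearly, at a rate that tends to the universal constant $0.0620\ldots$ as the neighborhood shrinks.

We remove this limit by a method in which every other corrector step is doubled. It keeps the $O(\sqrt n\log(t_0/\epsilon))$ bound. Unless it lands on an exact solution, it factorizes only finitely many times if and only if the problem has a strictly complementary solution. Each further pair of solves with the last factorization at least halves the gap. A variant with one factorization and eight solves per iteration converges R-quadratically under strict complementarity. Nondegeneracy is not assumed.

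**Key words:** Semidefinite programming, Interior point methods, Predictor corrector method, Chord method, Strict complementarity.

**Abbreviated title:** Finitely many factorizations

## 1 Introduction

We study the primal and dual problems

$$\min\{C\bullet X:\ A_i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\},\tag{1}$$

$$\max\Big\{b^Ty:\ \sum_i y_iA_i+S=C,\ S\succeq0\Big\},\tag{2}$$

where $C$ and the $A_i$ are symmetric of order $n$. We assume that the $A_i$ are linearly independent and that both problems have interior points. *Strict complementarity* means that $X+S\succ0$ for some optimal $X$ and $S$.

A *pair* $z=(X,S)$ consists of symmetric matrices that satisfy the linear equations of (1) and (2). They need not be semidefinite. With $\|\cdot\|$ the Frobenius norm, let

$$R(z)=XS,\qquad t(z)=\frac{X\bullet S}{n},\qquad \delta(z)=\big\|S^{1/2}XS^{1/2}/t(z)-I\big\|,$$

and let $N(\beta)$ be the set of pairs with $X,S\succ0$ and $\delta(z)\le\beta$. We call $t(z)$ the gap.

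Lin and Saigal [7] use the Helmberg–Kojima–Monteiro (HKM) direction. For a right hand side $H$ they solve

$$A_i\bullet\Delta X=0\ \ (i=1,\dots,m),\qquad \Delta S\in\operatorname{span}\{A_i\},\qquad \Delta X\,S+X\,\Delta S=H\tag{3}$$

and keep the symmetric part of $\Delta X$. The expensive work is to form and factorize the matrix $[\operatorname{tr}(A_iXA_jS^{-1})]$. We call this a *factorization*, and each use of the factors a *solve*. The modified corrector of [7, Section 5] keeps the matrix of the predictor and changes only $H$. It is shown there that this preserves the iteration bound. Our question is what reuse costs, or gains, as the gap goes to zero.

In linear programming the answer is known. Gonzaga and Tapia [2] proved that reuse in the final iterations preserves quadratic convergence; see also Gonzaga and Bonnans [1] and Wright and Zhang [16]. Ye [18] showed that an exact solution can be obtained after finitely many iterations. That has no direct analogue for (1), whose solution may be irrational.

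For semidefinite programs, Kojima, Shida and Shindoh [6] exhibited a difficulty for superlinear convergence even when the corrector has its own matrix. Under strict complementarity, Luo, Sturm and Zhang [10] obtained orders approaching two by refactorizing for more and more correctors. Ji, Potra and Sheng [3] and Lu and Monteiro [9] obtained quadratic convergence for methods based on the Alizadeh–Haeberly–Overton (AHO) direction, again with a new matrix for the corrector. Higher order AHO methods are given by Shida [14], under nondegeneracy, and by Mohammad-Nezhad, Sampourmahani and Terlaky [11], who replace strict complementarity by a regularity condition on the predictor.

Recently Yamashita and Yang [17] gave a polynomial predictor corrector method with one factorization in every iteration. The alternating direction method of multipliers needs only one factorization in all. Kang, Jiang and Yang [4] proved that it converges locally linearly at a strictly complementary limit, but the rate depends on the data.

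We prove three results. Each assumes a start in $N(\beta)$ with $\beta$ small.

1. Under strict complementarity, our method performs a number of factorizations that is bounded independently of the accuracy. After the last one it needs at most two solves per bit, whatever the dimension and the data. Barring exact termination, strict complementarity is also necessary for the number of factorizations to be finite (Theorem 8).
2. Under strict complementarity, one HKM factorization and eight solves per iteration give R-quadratic convergence (Theorem 9).
3. The iteration of [7] with $p$ full correctors and long steps behaves differently. On strictly complementary problems with both optimal matrices nonzero, from starts of small gap outside a thin slab, its rate is close to a constant $\rho_p\approx4^{-(p+1)}$ that does not depend on the problem (Theorem 11).

We know of no earlier polynomial interior point method with either of the first two properties.

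All three results come from one observation. Near a strictly complementary solution, the Jacobian of $XS=0$, preconditioned by the old system (3), has eigenvalues close to $0$, $1$ and $\frac12$. The eigenvalue $0$ belongs to the optimal face and is harmless. The eigenvalue $\frac12$ does not occur in linear programming. It causes the speed limit, and a step of length two removes it.

Some of the tools are classical. Reusing a Jacobian is the chord method [5], and taking step lengths reciprocal to eigenvalues is Richardson's device [19]. The block scaling by $\sqrt t$ in Section 3 comes from the study of weighted paths [8, 13]. Terms of order $\sqrt t$ along HKM paths were studied by Sim and Zhao [15].

Section 2 states the method and Section 3 collects basic results. Section 4 proves the first two results, and Section 5 the third. Section 6 counts operations and notes some limitations.

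## 2 The Method

Let $L$ be the space of symmetric matrices orthogonal to all $A_i$, and let $\operatorname{sym}H=(H+H^T)/2$. The symmetrized solution of (3) at $z=(X,S)$ is the unique $\Delta_z(H)=(U,V)\in L\times L^\perp$ with

$$U+\operatorname{sym}(XVS^{-1})=\operatorname{sym}(HS^{-1}).\tag{4}$$

The method has a parameter $q\in\{3,4,\dots,\infty\}$.

**Step 0** Let $z_0\in N(\beta)$, $\alpha=\beta/\sqrt n$ and $k=0$.

**Step 1 Predictor Step:** Let $t_k=t(z_k)$. Factorize at $z_k=(X_k,S_k)$ and write $\Delta=\Delta_{z_k}$. Compute $d^a=\Delta(-R(z_k))$ and $d^c=\Delta(t_kI-R(z_k))$, and set

$$\hat z=z_k+\alpha d^a+(1-\alpha)d^c,\qquad z'=z_k+d^c,\qquad w_0=z'+d^a.$$

**Step 2 Corrector Step:** For $j=1,\dots,q$ compute

$$w_{j-1/2}=w_{j-1}-2\Delta(R(w_{j-1})),\qquad w_j=w_{j-1/2}-\Delta(R(w_{j-1/2})).$$

If $j\ge3$, also compute

$$\sigma_j=\Big(\big\|S_k^{1/2}R(w_j)S_k^{-1/2}\big\|/t_k\Big)^{1/2},\qquad v_j=(1-\sigma_j)w_j+\sigma_jz',$$

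and proceed as follows.

- If $\sigma_j=0$ and both matrices of $w_j$ are positive semidefinite, stop: $w_j$ is optimal.
- If $v_j\in N(\beta)$ and $t(v_j)\le t(\hat z)/2$, *accept* $v_j$ and set $\hat z=v_j$.
- Otherwise leave the loop.

**Step 3** Set $z_{k+1}=\hat z$, increase $k$ by one, and return to Step 1.

The *iterates* are the $z_k$ and the accepted $v_j$. The $w_j$ are auxiliary and may be indefinite.

Equation (4) gives $U\bullet S+X\bullet V=\operatorname{tr}H$. Since $L$ and $L^\perp$ are orthogonal, $t$ is affine on the set of pairs, and every pair $w$ satisfies

$$t(w+\Delta_z(H))=t(w)+\operatorname{tr}H/n.\tag{5}$$

Hence $t(z')=t_k$, $t(w_j)=0$ and $t(v_j)=\sigma_jt_k$.

The method is invariant under the substitutions $(X,S)\mapsto(GXG^T,\lambda G^{-T}SG^{-1})$, with $G$ nonsingular, $\lambda>0$ and the data transformed accordingly. They send $H$ to $\lambda GHG^{-1}$ and $t$ to $\lambda t$, and they preserve $\delta$ and $\sigma_j$.

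## 3 Basic Results

Below, $O(x)$ denotes a quantity whose norm is at most an absolute constant times $x$. Products are estimated by $\|AB\|\le\|A\|_2\|B\|$, so identity matrices and projectors contribute no factor depending on $n$.

The first two lemmas are essentially due to Monteiro [12].

**Lemma 1** *If $X$ is symmetric and $S\succ0$, then for every real $\tau$,*

$$\|S^{1/2}XS^{1/2}-\tau I\|\le\|\operatorname{sym}(XS)-\tau I\|\le\|XS-\tau I\|.$$

**Proof:** The matrix $M=XS-\tau I$ is similar to the symmetric matrix on the left. The square of the left side is therefore $\operatorname{tr}M^2=\|\operatorname{sym}M\|^2-\|M-\operatorname{sym}M\|^2$. ∎

**Lemma 2** *If $\beta\le1/4$ and $z_k\in N(\beta)$, then the pair $\hat z$ of Step 1 lies in $N(\beta)$ and has gap $(1-\alpha)t_k$.*

**Proof:** The gap is given by (5). By invariance take $S_k=I$, $t_k=1$ and $X_k=I+E$, where $\operatorname{tr}E=0$ and $\|E\|\le\beta$. The step $(U,V)$ has right hand side $H=-\alpha I-E$, so $\|H\|^2\le2\beta^2$. Also $U+V=H-\operatorname{sym}(EV)$.

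Since $U\perp V$, we get $\|V\|\le\|U+V\|\le\sqrt2\beta/(1-\beta)<1$. Thus $I+V\succ0$, and

$$\|\operatorname{sym}((X_k+U)(I+V))-(1-\alpha)I\|=\|\operatorname{sym}(UV)\|\le\frac{\beta^2}{(1-\beta)^2}\le(1-\alpha)\beta.$$

Now apply Lemma 1. ∎

For the rest of this section assume strict complementarity. The primal and dual optimal sets are compact, and their analytic centers have ranks $r$ and $n-r$ for some $r$. After a substitution with $\lambda=1$, these centers are

$$\Pi=\begin{pmatrix}I_r&0\\0&0\end{pmatrix},\qquad \Pi'=I-\Pi.$$

We call this the *base frame*. A symmetric matrix splits as $Z=Z_{11}+Z_W+Z_{22}$, where $Z_W$ consists of the two off-diagonal blocks. Let $\mathcal W$ be the space of such off-diagonal matrices.

Let $\mathcal F_1$ consist of the members of $L$ supported in block 11, and $\mathcal F_2$ of the members of $L^\perp$ supported in block 22. These are the directions of the optimal faces. The optimality conditions for the analytic centers read

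$$\Pi\perp\mathcal F_1,\qquad\Pi'\perp\mathcal F_2.\tag{6}$$

Let $\mathcal F=\mathcal F_1\oplus\mathcal F_2$, and let $\mathcal D$ be its orthogonal complement among the block diagonal matrices. This gives an orthogonal splitting $Z=Z_F+Z_D+Z_W$.

For $t>0$ put $s=\sqrt t$ and $G_s=\Pi+s^{-1}\Pi'$. The *$t$-frame* is obtained from the base frame by

$$(X,S)\mapsto(G_sXG_s,\ t^{-1}G_s^{-1}SG_s^{-1}).$$

This map fixes $(\Pi,\Pi')$ and replaces $L$ by $L_s=G_sLG_s$. We have $\mathcal F_1\subset L_s$ and $\mathcal F_2\subset L_s^\perp$. Let $P_s$ be the orthogonal projector onto $L_s$. Put $Q_s=\mathrm{Id}-P_s$ and $g_s=P_sI-\Pi'$.

**Proposition 3** *The limit $P_0=\lim_{s\downarrow0}P_s$ exists and has the following properties.*

1. *It maps $\mathcal W$ into itself. On block 11 it is the projector onto $\mathcal F_1$. On block 22, $Q_0=\mathrm{Id}-P_0$ is the projector onto $\mathcal F_2$. Moreover $P_0I=\Pi'$.*
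2. *There is a finite $\kappa\ge0$ such that, for all $s>0$,*
$$\sqrt n\,\|P_s-P_0\|_{\rm op}\le\kappa s,\qquad\|g_s\|\le\kappa s,\qquad\|(g_s)_{11}+(g_s)_{22}\|\le\kappa^2s^2.$$

**Proof:** Let

$$L_0=\mathcal F_1\oplus\{U_W:U\in L,\ U_{22}=0\}\oplus\{U_{22}:U\in L\}.$$

Then $\dim L_0=\dim L$. Lifting bases of the three summands to $L$ gives $L=(\mathrm{Id}+T_1+T_2)L_0$. Here $T_1$ maps the second summand into block 11 and the third into $\mathcal W$, while $T_2$ maps the third into block 11. Both vanish on the remaining summands. It follows that

$$L_s=(\mathrm{Id}+sT_1+s^2T_2)L_0.$$

This map is block triangular, and so injective, for every real $s$. Hence $P_s$ extends analytically to all real $s$, and $P_0$ is the projector onto $L_0$. The orthogonal complement of the third summand within block 22 is $\mathcal F_2$. Together with (6), this proves part 1.

Let $J$ change the sign of $Z_W$. Then $JL_s=L_{-s}$, so $Jg_s=g_{-s}$. The block diagonal part of $g_s=(P_s-P_0)I$ is thus an even analytic function of $s$ that vanishes at zero. Since $P_s$ is bounded, part 2 follows. ∎

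From now on $\kappa$ is the least such constant. The method does not use it. In the $t$-frame we drop the index $s$. Every pair is then uniquely of the form

$$X=\Pi+PZ,\qquad S=\Pi'+QZ,\tag{7}$$

and we call $Z$ its *coordinate*.

Given $z\in N(\beta)$, we work in the $t(z)$-frame, in which $z$ has gap 1. Write $X=I+a$, $S=I+b$ and $Z=I+e$. Then

$$a=g+Pe,\qquad b=-g+Qe,\qquad XS-I=e+ab.\tag{8}$$

Define $\eta(z)=\delta(z)+\kappa\sqrt{t(z)}$, where $t(z)$ is the original gap.

**Lemma 4** *If $\eta=\eta(z)\le1/10$, then $a,b=O(\eta)$ and $\|e\|\le\delta(z)+O(\eta^2)$.*

**Proof:** Let $\delta=\delta(z)$, $\psi=\operatorname{tr}(X+X^{-1}-2I)$ and $h=\sqrt\psi+\psi$. In terms of the eigenvalues of $X$ we have $\psi=\sum_i(\lambda_i-1)^2/\lambda_i$. Thus $\|a\|^2\le(1+\|a\|)\psi$, which gives $\|a\|\le h$. In the same way $\|X^{-1}-I\|\le h$.

Put $E=X^{1/2}SX^{1/2}-I$, so that $\|E\|=\delta$. Then $b=X^{-1}-I+X^{-1/2}EX^{-1/2}$. Hence

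$$\|b\|\le h+(1+h)\delta,\qquad\psi=(I-X^{-1})\bullet E-a\bullet b.$$

By (8), $(a-g)\bullet(b+g)=0$, so $-a\bullet b\le\|g\|(\|a\|+\|b\|)$. As $\delta+\|g\|\le\eta$, we obtain $\psi\le3\eta h+\eta^2$. This forces $\sqrt\psi\le5\eta$, and so $a,b=O(\eta)$.

Finally, $XS-I=X^{1/2}EX^{-1/2}$ has norm at most $(1+O(\eta))\delta$. The bound on $e$ follows from (8). ∎

## 4 Analysis and Convergence of the Method

In this section $\beta$ is a fixed, sufficiently small absolute constant. In Sections 4.1 and 4.2 we assume strict complementarity and consider an iteration with $\kappa\sqrt{t_k}\le\beta$. Thus $\eta=\eta(z_k)\le2\beta$. We work in the $t_k$-frame and use the notation (8) for $z_k=(X,S)$.

### 4.1 Analysis of the Predictor Step

Adding $\Delta(H)=(U,V)$ to a pair adds $K(H)=U+V$ to its coordinate. By (4), $d=K(H)$ is determined by

$$d+\operatorname{sym}\big(X(Qd)S^{-1}-Qd\big)=\operatorname{sym}(HS^{-1}).\tag{9}$$

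**Lemma 5** *The following estimates hold.*

1. $K(H)=\operatorname{sym}H+O(\eta\|H\|)$ *for every $H$.*
2. $K(I-XS)=-e+O(\eta^2)$.
3. $I+e+K(-XS)=e_F+\frac12e_W+O(\eta^2)$.

**Proof:** The second term on the left of (9) is $O(\eta\|d\|)$, and $S^{-1}=I+O(\eta)$. This gives part 1. Part 2 then follows from (8).

For part 3 write $K(-XS)=-I+d'$. Since $QI=\Pi-g$, we have $Q(-I+d')=-\Pi+g+Qd'$. Also $X\Pi S^{-1}-\Pi=a\Pi-\Pi b+O(\eta^2)$. Substituting in (9) gives

$$d'=-a+\operatorname{sym}(a\Pi-\Pi b)+O(\eta^2+\eta\|d'\|).$$

Thus $d'=O(\eta)$. Now $\operatorname{sym}(a\Pi)=a_{11}+\frac12a_W$, and similarly for $b$. Using $e=a+b$, we find

$$e+d'=a_{11}+b_{22}+\tfrac12e_W+O(\eta^2).$$

By (8) and Proposition 3,

$$a_{11}+b_{22}=(P_0e)_{11}+(Q_0e)_{22}+O(\eta^2)=e_F+O(\eta^2).\qquad∎$$

Consequently $z'=(X',S')$ has coordinate $I+O(\eta^2)$, that is,

$$X'=I+g+O(\eta^2),\qquad S'=I-g+O(\eta^2).\tag{10}$$

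The coordinate of $w_0$ is

$$-e_D-\tfrac12e_W+O(\eta^2).\tag{11}$$

The term $e_F$ has cancelled. This is the reason for including $d^c$ in $w_0$.

### 4.2 Analysis of the Corrector Step

Write the coordinate of $w_j$ as $f_j+u_j$, with $f_j\in\mathcal F$ and $u_j\perp\mathcal F$.

**Lemma 6** *There is an absolute constant $c$ such that $\|u_0\|\le2\eta$ and, for every integer $j\ge0$,*

$$\|u_{j+1}\|\le c\eta\|u_j\|,\qquad f_j=O(\eta^2),\qquad c^{-1}\|u_j\|\le\|R(w_j)\|\le c\|u_j\|.$$

**Proof:** Let $w$ have coordinate $f+u$, with $f\in\mathcal F$, $u\perp\mathcal F$ and $\|f\|,\|u\|\le4\eta$. By (7),

$$w=(\Pi+f_{11}+Pu,\ \ \Pi'+f_{22}+Qu).\tag{12}$$

The product $(\Pi+f_{11})(\Pi'+f_{22})$ is exactly zero. Therefore

$$R(w)=\Pi\,Q_0u+(P_0u)\,\Pi'+O(\eta\|u\|).$$

By Proposition 3, the main term equals $u$ when $u\in\mathcal D$. When $u\in\mathcal W$, its symmetric part is $\frac12(Q_0u+P_0u)=\frac12u$. Hence $\|R(w)\|$ and $\|u\|$ agree up to absolute factors, and Lemma 5 gives

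$$K(R(w))=u_D+\tfrac12u_W+O(\eta\|u\|).\tag{13}$$

Suppose now that $\|f_j\|\le\eta$ and $\|u_j\|\le2\eta$. By (13), the doubled step leads to the coordinate $f_j-(u_j)_D+O(\eta\|u_j\|)$. By (13) again, the unit step then leads to $f_j+O(\eta\|u_j\|)$. So $\|u_{j+1}\|$ and $\|f_{j+1}-f_j\|$ are at most $c\eta\|u_j\|$.

By (11) and Lemma 4, $f_0=O(\eta^2)$ and $\|u_0\|\le2\eta$. Take $\beta$ so small that $c\eta\le1/2$. Then $\sum_j\|f_{j+1}-f_j\|\le4c\eta^2$, so the two assumed bounds persist by induction and $f_j=O(\eta^2)$. ∎

Next we show that mixing $w_j$ with $z'$ returns to the neighborhood.

**Lemma 7** *For every $j$ with $3\le j\le q$, either the method has stopped at an optimal solution, or $v_j$ is accepted and $\sigma_j+\delta(v_j)=O(\eta^2)$.*

**Proof:** Since $S_k=I+O(\eta)$, Lemma 6 shows that $\sigma_j^2$ and $\|u_j\|$ agree up to absolute factors. Hence $\sigma_j=O(\eta^2)$ for $j\ge3$, and $\sigma_{j+1}\le O(\sqrt\eta)\,\sigma_j$. For small $\beta$ the test on the gap is therefore always passed.

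If $\sigma_j=0$, then $u_j=0$. By (12), $w_j$ is positive semidefinite and the method stops.

Otherwise write $\sigma=\sigma_j$ and $w_j=(\tilde X,\tilde S)$. By (12), $\tilde S\succeq-O(\sigma^2)I$, and by (10), $S'\succeq I/2$. So the dual matrix of $v_j$ is positive definite. The gap of $v_j$ in this frame is $\sigma$, and

$$\frac{R(v_j)}{\sigma}-I=\frac{(1-\sigma)^2}{\sigma}R(w_j)+(1-\sigma)(\tilde XS'+X'\tilde S-I)+\sigma(X'S'-I).$$

The first term is $O(\sigma)$, and the third is $O(\eta^2)$ by (10). For the second, Lemma 6 gives $w_j=(\Pi,\Pi')+O(\eta^2)$, so

$$\tilde XS'+X'\tilde S-I=g\Pi'-\Pi g+O(\eta^2)=g_{22}-g_{11}+O(\eta^2).$$

This is $O(\eta^2)$ by Proposition 3. By Lemma 1, the primal matrix of $v_j$ is positive definite and $\delta(v_j)=O(\eta^2)$. Since $\eta\le2\beta$, this is at most $\beta$ when $\beta$ is small. ∎

### 4.3 The Main Results

For a strictly complementary problem define

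$$k_*=\Big\lceil\frac{\sqrt n}{\beta}\log\max\{1,\ \kappa^2t_0/\beta^2\}\Big\rceil .$$

**Theorem 8** *Let $\beta$ be a sufficiently small absolute constant, $z_0\in N(\beta)$ and $0<\epsilon\le t_0/2$.*

1. *For every problem and every $q$, all iterates lie in $N(\beta)$. A gap of at most $\epsilon$ is reached with $O(\sqrt n\log(t_0/\epsilon))$ factorizations and solves.*
2. *If $q=\infty$ and strict complementarity holds, the entire run contains at most $k_*+1$ factorizations. A gap of at most $\epsilon$ is reached with at most $8(k_*+1)+2\lceil\log_2(t_0/\epsilon)\rceil$ solves.*
3. *If $q=\infty$ and the method never stops but factorizes only finitely often, then its iterates converge to a strictly complementary solution.*

**Proof:** By Lemma 2 and the acceptance test, the iterates lie in $N(\beta)$ and $t_{k+1}\le(1-\alpha)t_k$. An iteration with $i$ acceptances uses at most $8+2i$ solves, and every acceptance at least halves the gap. This proves part 1.

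If the method reaches iteration $k_*$, then $\kappa\sqrt{t_{k_*}}\le\beta$. By Lemma 7 it never leaves Step 2 of that iteration, except to stop. This proves part 2.

For part 3, the method stays forever in Step 2 of some iteration $k$. In the rest of this proof constants may depend on $z_k$. All $v_j=(X^j,S^j)$ with $j\ge3$ are accepted. So $\sigma_3\le\frac12$, $\sigma_{j+1}\le\sigma_j/2$ and $R(w_j)=O(\sigma_j^2)$. The identity

$$X^j\bullet S_k+X_k\bullet S^j=n(t(v_j)+t_k)$$

shows that the $v_j$ are bounded, and hence so are the $w_j$.

It follows in turn that $w_{j+1/2}-w_j$, $R(w_{j+1/2})$ and $w_{j+1}-w_j$ are $O(\sigma_j^2)$. Thus $w_j$ converges to a pair $z^*=(X^*,S^*)$, and $v_j-z^*=O(\sigma_j)$. This pair is optimal.

Suppose that a unit vector $\xi$ satisfies $X^*\xi=S^*\xi=0$. Since $X^j\succeq(1-\beta)\sigma_jt_k(S^j)^{-1}$, the Cauchy–Schwarz inequality gives

$$(1-\beta)\sigma_jt_k\le(\xi^TX^j\xi)(\xi^TS^j\xi)=O(\sigma_j^2).$$

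This is impossible as $\sigma_j\to0$. Hence $X^*+S^*\succ0$. ∎

**Theorem 9** *Let $\beta$ and $z_0$ be as in Theorem 8, and let $q=3$, so that each iteration uses one factorization and eight solves. Suppose that strict complementarity holds and the method does not stop. Then, with $\eta_k=\eta(z_k)$ and an absolute constant $c'$,*

$$\eta_{k+1}\le c'\eta_k^2,\qquad t_{k+1}\le c'\eta_k^2\,t_k\qquad(k\ge k_*).$$

*The gap converges to zero Q-superlinearly and R-quadratically. For $\epsilon\le t_0/4$, it is at most $\epsilon$ after $k_*+O(\log\log(t_0/\epsilon))$ iterations.*

**Proof:** For $k\ge k_*$, Lemma 7 gives $z_{k+1}=v_3$, with $t_{k+1}=\sigma_3t_k$ and $\sigma_3+\delta(v_3)=O(\eta_k^2)$. Therefore

$$\eta_{k+1}=\delta(v_3)+\sqrt{\sigma_3}\,\kappa\sqrt{t_k}=O(\eta_k^2).$$

For small $\beta$ we have $c'\eta_{k_*}\le2c'\beta\le1/2$, and the remaining claims follow. ∎

## 5 The Full Corrector Step

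We now return to the iteration of [7], allowing $p\ge1$ correctors and any step length $1-\sigma$ with $0<\sigma\le1$. From $z\in N(\beta)$ it proceeds as follows.

**Step 1′ Predictor Step:** Set $w=z+(1-\sigma)\Delta_z(-R(z))$.

**Step 2′ Corrector Step:** Replace $w$ by $w+\Delta_z(\sigma t(z)I-R(w))$, $p$ times in succession. Call the result $z^+$.

By (5), $t(z^+)=\sigma t(z)$. Define the decreasing function

$$\varphi(\sigma)=\frac{1+\sigma}{2}\Big(\frac{1-\sigma}{2}\Big)^p,\qquad0\le\sigma\le1,$$

and let $\rho_p$ be the root of $\varphi(\rho)^2=\rho$. Then $\rho_1=0.0620\ldots$ and $\rho_2=0.0151\ldots$. Also $\rho_p<4^{-(p+1)}$, and $4^{p+1}\rho_p\to1$ as $p\to\infty$.

A small example shows where $\rho_p$ comes from. Minimize $X_{22}$ subject to $X_{11}=1$, with $n=2$, and take

$$X=\begin{pmatrix}1&x\\x&t\end{pmatrix},\qquad S=\begin{pmatrix}t&0\\0&1\end{pmatrix}.$$

The iteration maps $(x,t)$ to $(\varphi(\sigma)x,\sigma t)$, and $\delta^2=2x^2/t$. So a step from the boundary of $N(\beta)$ stays in $N(\beta)$ exactly when $\sigma\ge\rho_p$. We show that the same constant governs the general case.

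Assume strict complementarity and work in the $t(z)$-frame. Equations (7) and (9) express the coordinate of $z^+$ as a function $\Phi(P,\sigma,e)$. We also use this formula with $P=P_0$, for arbitrary small $e$, keeping the target $\sigma I$. Constants in $O_p(\cdot)$ depend only on $p$. Those in $O_*(\cdot)$ may also depend on the problem.

**Lemma 10** *There are $\epsilon_p,c_p>0$, depending only on $p$, such that for $\|e\|\le\epsilon_p$ and $0\le\sigma\le1$,*

$$\Phi(P_0,\sigma,e)=\sigma I+(1-\sigma)^pe_F+\varphi(\sigma)e_W+\Psi(e),$$

$$\|\Psi(e)\|\le c_p\|e\|^2,\qquad\|\Psi(e)_W\|\le c_p\|e\|\,\|e_W\|.$$

*On the same set, $\Phi(P_s,\sigma,e)=\Phi(P_0,\sigma,e)+O_*(s)$ uniformly for small $s$.*

**Proof:** For $P=P_0$ we have $g=0$, and the proof of Lemma 5 applies with $\eta=\|e\|$. By part 3 of that lemma, the coordinate after the predictor is

$$\sigma I+e_F+\sigma e_D+\tfrac{1+\sigma}{2}e_W+O(\|e\|^2).$$

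A pair $w$ with coordinate $\sigma I+f$ equals $(\Pi+\sigma\Pi'+P_0f,\ \Pi'+\sigma\Pi+Q_0f)$. Multiplying out, we get

$$\operatorname{sym}R(w)-\sigma I=\sigma f_F+f_D+\tfrac{1+\sigma}{2}f_W+O(\|f\|^2),\qquad R(w)-\sigma I=O(\|f\|).$$

Each corrector therefore maps $f$ to $(1-\sigma)f_F+\frac{1-\sigma}{2}f_W+O_p(\|e\|^2)$. This proves the expansion and the first bound.

These estimates use only norm inequalities. They remain valid for small complex symmetric $e$, and $\Psi$ is holomorphic in $e$. After decreasing $\epsilon_p$, Cauchy's estimate bounds the derivative of $\Psi$ at $e$ by $O_p(\|e\|)$.

If $e$ is block diagonal, so is every matrix in the iteration. Thus $\Psi(e-e_W)_W=0$. Integrating the derivative from $e-e_W$ to $e$ gives the second bound.

Finally, $\Phi$ is smooth near the compact set $\{P_0\}\times[0,1]\times\{\|e\|\le\epsilon_p\}$, and $P_s-P_0=O_*(s)$. ∎

Let $\omega(z)=\|(X+S)_W\|$, measured in the base frame. In the $t$-frame the same expression equals $\omega(z)/\sqrt t$.

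**Theorem 11** *Let $p\ge1$ and $0<\theta\le\rho_p/2$. There is $\beta_1=\beta_1(p,\theta)>0$ with the following property. For every $\beta\in(0,\beta_1]$ and every strictly complementary problem with $0<r<n$, there are $\bar t,\Gamma>0$ such that:*

1. *If $z\in N(\beta)$ and $t(z)\le\bar t$, then the choice $\sigma=\rho_p+\theta$ gives $z^+\in N(\beta)$.*
2. *Let $z_0,z_1,\ldots\in N(\beta)$ be generated by Steps 1′ and 2′ with any ratios $\sigma\le\rho_p+\theta$. If $t_0\le\bar t$ and $\omega(z_0)\ge\Gamma t_0$, then for all $k$,*
$$\Big(\frac{\omega(z_0)}{2\beta}\Big)^2(\rho_p-\theta)^k\le t_k\le t_0(\rho_p+\theta)^k.$$
3. *Starting points as in part 2 exist for every sufficiently small $t_0$.*

*In particular, part 2 applies to the rule that takes the longest step with $z^+\in N(\beta)$.*

**Proof:** Take $\bar t$ so small that $\kappa\sqrt{\bar t}\le\beta$. By Lemma 4, $\|e\|\le\beta+O(\beta^2)\le2\beta$.

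For part 1, write $t=t(z)$ and $f=\Phi(P_0,\sigma,e)-\sigma I$. Pass from the $t$-frame to the $\sigma t$-frame. This multiplies $X_{11},X_W,X_{22}$ by $1,\sigma^{-1/2},\sigma^{-1}$, and $S_{11},S_W,S_{22}$ by $\sigma^{-1},\sigma^{-1/2},1$. By Proposition 3, $z^+$ becomes

$$(I+P_0e^+,\ I+Q_0e^+)+O_*(\sqrt t),\qquad e^+=f_F+\sigma^{-1/2}f_W+\sigma^{-1}f_D.$$

Since $\sigma>\rho_p$, the number $\mu=\max\{(1-\sigma)^p,\ \varphi(\sigma)/\sqrt\sigma\}$ is less than one. Lemmas 10 and 1 show that both matrices of $z^+$ are positive definite and that

$$\delta(z^+)\le\mu\beta+O_p(\beta^2)+O_*(\sqrt t).$$

This is at most $\beta$ if first $\beta_1$ and then $\bar t$ are chosen small enough.

For part 2, only the lower bound needs proof. Let $\gamma=\sqrt{\rho_p-\theta}$. Since $\rho_p<1/16$, we have $\gamma\ge\rho_p+\theta$. Since $\varphi\le1/4$ and $|\varphi'|\le1/2$, we have $\varphi(\rho_p+\theta)^2\ge\rho_p-\theta/4$. Hence

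$$\nu=\tfrac12\big(\varphi(\rho_p+\theta)-\gamma\big)>0.$$

Require $2c_p\beta_1\le\nu$. Take the $\mathcal W$ component in Lemma 10 and multiply by $\sqrt{t_k}$. With $\omega_k=\omega(z_k)$, this gives

$$\omega_{k+1}\ge(\gamma+\nu)\,\omega_k-\Gamma_0t_k,$$

where $\Gamma_0>0$ depends only on $p$ and the problem. Set $\Gamma=\Gamma_0/\nu$. If $\omega_k\ge\Gamma t_k$, then

$$\omega_{k+1}\ge\gamma\omega_k\ge\Gamma t_{k+1}.$$

By induction $\omega_k\ge\gamma^k\omega_0$. On the other hand, $\omega_k=\sqrt{t_k}\,\|e_W\|\le2\beta\sqrt{t_k}$. The lower bound follows.

The same two inequalities keep the admissible ratios away from zero at each iteration. So the longest step exists, and by part 1 its ratio is at most $\rho_p+\theta$.

For part 3, note that $\mathcal W\ne\{0\}$ because $0<r<n$. In the $t_0$-frame take $Z=\lambda I+e$, with $e\in\mathcal W$ and $\|e\|=\beta/2$. The gap in this frame is affine in $\lambda$ and equals $\lambda+O_*(\sqrt{t_0})(1+|\lambda|)$. So it is 1 for some $\lambda=1+O_*(\sqrt{t_0})$. By (8) and Lemma 1, the resulting pair has

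$$\delta\le\beta/2+O(\beta^2)+O_*(\sqrt{t_0})\le\beta.$$

It also has $\omega=\beta\sqrt{t_0}/2$, which exceeds $\Gamma t_0$ for small $t_0$. ∎

The starts excluded from part 2 form the slab $\|e_W\|<\Gamma\sqrt{t_0}$. Its width tends to zero with $t_0$, whereas $\|e_W\|$ ranges up to order $\beta$ in the neighborhood. For the other starts, each additional full corrector gains only about two bits per iteration.

## 6 Some Implementation Issues

With dense data a factorization costs $O(mn^3+m^2n^2+m^3)$ operations. A solve costs $O(mn^2+n^3)$, and so does the acceptance test, since Cholesky factors can replace the matrix square roots. Theorem 8 therefore gives the following.

**Corollary 12** *Under the hypotheses of part 2 of Theorem 8, a gap of at most $\epsilon$ is reached in*

$$O\big((k_*+1)(mn^3+m^2n^2+m^3)+(mn^2+n^3)\log(t_0/\epsilon)\big)$$

*arithmetic operations and scalar square roots.*

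In [7, Corollary 21] the factor $\log(t_0/\epsilon)$ multiplies the cost of $\sqrt n$ factorizations. Here it multiplies the cost of one solve.

The results have several limitations. We assume exact arithmetic, and we have not computed a numerical value for $\beta$. The number $\kappa$ can be large. It enters $k_*$ only through its logarithm, and part 1 of Theorem 8 holds regardless of it.

Theorem 11 concerns rules that always take long steps. It does not cover rules that insert short ones, such as the halving rule of [7, Section 6]. Indeed, for $\sigma=1$ the first corrector is an ordinary centering step with a current matrix, and $\varphi(1)=0$.
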